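\documentclass[a4paper,12pt]{article}
\usepackage[round,comma]{natbib}
\usepackage{geometry,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\FSL}{\mathrm{FSL}}
\newcommand{\OSL}{\mathrm{OSL}}
\newcommand{\orc}{\mathrm{or}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}

\title{Optimal error exponents for a hierarchical clustering algorithm with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule
\begin{abstract}
\footnotesize\noindent
Klutchnikoff, Poterie and Rouvi\`ere proved an oracle inequality for a variant of single linkage that tolerates outliers and needs only the number of clusters. For balanced clusters of dimension $d$ and a small fixed proportion of outliers, they bound the probability of error by $\exp(-cn^{1/(d+1)})$. We show that, up to a logarithm in the exponent, no cut of the dendrogram does better in general. We then prove an oracle inequality against a stronger oracle, who is told which observations are outliers. When $d$ is below the ambient dimension, the remainder is superexponentially small for any cluster weights and any proportion of outliers. A quadratic-time algorithm, given only the number of clusters, has exponentially small risk and attains the minimax exponent with its exact constant. Lower bounds describe the price of this adaptation.

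\medskip\noindent
{\bf Keywords:} Single linkage, Outliers, Oracle inequality, Error exponent.\\
{\bf AMS Subject Classification:} 62H30, 62G20, 62C20
\end{abstract}
\hrule

\section{Introduction}

A clustering method must divide unlabelled observations into groups, usually with little knowledge of their shape. Single linkage, which repeatedly joins the two nearest groups, is suited to this task: it recovers separated connected clusters of any shape and dimension \citep{AC11,AKR15}. It is also fragile. One outlier can pass for a cluster, and a chain of outliers can join two clusters.

We work in the model of \citet{KPR}, hereafter KPR. The sample comes from $M$ distributions on separated connected sets of dimension at most $d$ in $[0,1]^D$, mixed with a proportion $\varepsilon$ of outliers. Their algorithm, OSL, cuts the dendrogram where the $M$-th largest cluster is largest, and its only input is $M$. Their main result is that OSL is nearly as good as the best fixed cut, provided the weights are balanced and $\varepsilon$ is small. For fixed $\varepsilon$ and $D>d+1$, they deduce that the probability of misclustering some non-outlier is at most $Cn\exp(-cn^{1/(d+1)})$.

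Exponential bounds are known for methods tuned with knowledge of the distribution. \citet{MHL09} obtain them for nearest neighbor graphs and full-dimensional level sets. The closest result is that of \citet{BRSSW12}, on the homology of a smooth manifold in uniform clutter. They find the minimax exponent up to a constant factor, with a threshold and a radius that depend on the reach, the dimension, the density and the proportion of clutter. Removing sparse points before linking the others goes back to \citet{W69}. It underlies DBSCAN \citep{EKSX96} and is analyzed by \citet{CD10}, \citet{BNRSW13} and \citet{LMM20}. To our knowledge, no earlier work gives the exact exponent, or any exponential rate under a fixed proportion of outliers when only $M$ is known.

We obtain both. Suppose that $d<D$ and that the outliers have a bounded density. Our oracle inequality shows that the error exponent reached by any procedure on the outlier-free part of the sample can also be reached from the contaminated sample. We also give a quadratic-time algorithm, filtered single linkage (FSL), whose only input is $M$. If the clusters are $\delta$ apart and put mass at least $\fa r^d$ on balls of radius $r\le\delta/2$ centered on them, its risk is at most
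\[
 \big(1-\fa(\delta/2)^d\big)^n e^{o(n)},
\]
and we prove a matching minimax lower bound. The balance condition of KPR, their bound on $\varepsilon$ and their regularity assumptions are not needed for an exponential rate. The reason is that a nearest neighbor filter mislabels only $o(n)$ observations, except on an event of probability smaller than every exponential. Our inequalities hold for finite $n$, but the untuned rates are asymptotic and set in slowly. We prove that a slow onset is unavoidable.

Section~\ref{sec:framework} fixes the model and the risk. Section~\ref{sec:algo} gives the sharp form of the inequality of KPR, shows that no cut of the dendrogram has an exponential rate, and defines our procedures. The main results are in Section~\ref{sec:main} and all proofs are in Section~\ref{sec:proofs}.

\section{Mathematical framework}\label{sec:framework}

\subsection{Generative model}

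Let $M\ge2$. We observe independent points $X_1,\dots,X_n$ of $[0,1]^D$ with law
\[
 \prob=\varepsilon\prob_0+\sum_{i=1}^M p_i\prob_i,\qquad p_i=(1-\varepsilon)\gamma_i,
\]
where $0\le\varepsilon<1$ and the $\gamma_i$ are positive with sum one. A \emph{model} is such a decomposition. For $i\ge1$ let $S_i$ be the support of $\prob_i$. We put $S=S_1\cup\dots\cup S_M$ and require $\prob_0(S)=0$. Since atoms are allowed, we identify observations by their indices in $[n]=\{1,\dots,n\}$. The true clusters are $I_i=\{j:X_j\in S_i\}$. The members of $I=I_1\cup\dots\cup I_M$ are the \emph{inliers}, and those of $I_0=[n]\setminus I$ are the \emph{outliers}. We write $n_i=|I_i|$, $p_*=\min_ip_i$ and $p^*=\max_ip_i$. Balls $B(x,r)$ are open, $\lambda$ is Lebesgue measure on the cube, and $e_1$ is the first basis vector.

\subsection{Assumptions}

Our main inequalities use only the first two assumptions of KPR.
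\begin{description}
\item[(A1)] Every $S_i$ is connected, and $\delta=\min_{i\ne i'}\operatorname{dist}(S_i,S_{i'})>0$.
\item[(A2)] $\prob_0\le\kappa_0\lambda$. We let $\fb$ be $\kappa_0$ times the volume of the unit ball.
\end{description}
We recall the other four for comparison. Here $s_i$ is the Hausdorff dimension of $S_i$ and $\mathcal H^{s}$ is Hausdorff measure.
\begin{description}
\item[(A3)] $\prob_i$ dominates a positive multiple of $\mathcal H^{s_i}$ restricted to $S_i$.
\item[(A4)] $r^{-s_i}\mathcal H^{s_i}(S_i\cap B(x,r))$ is bounded away from $0$ and $\infty$ over $x\in S_i$ and $0<r\le\operatorname{diam}S_i$.
\item[(A5)] The Minkowski dimension of $S_i$ is $s_i$.
\item[(A6)] $p^*+2\varepsilon<2p_*$.
\end{description}
The last line is an equivalent form of their balance condition. It forces $\varepsilon<1/(2M+1)$ and $\min_i\gamma_i>1/(2M-1)$.

We describe the clusters through two functions. Let $N(r)$ be the least number of sets of diameter at most $r$ that cover $S$, and let
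\[
 \mu(r)=\inf_{x\in S}\prob\big(S\cap B(x,r)\big),\qquad
 d=\limsup_{r\to0}\frac{\log N(r)}{\log(1/r)}.
\]
The function $\mu$ is always positive (Lemma~\ref{lem:mu}). Under {\bf(A3)}--{\bf(A5)} we have $d=\max_is_i$, as in KPR, and $\mu(r)\ge\fa r^d$ on $(0,\delta/2]$ for some $\fa>0$.

\subsection{Clustering risk}

A \emph{procedure} is a measurable rule that takes a finite sequence of points and returns $M$ disjoint nonempty sets of indices $\cX_1,\dots,\cX_M$, or returns nothing. Its output is \emph{correct} if $I_i\subseteq\cX_{\pi(i)}$ for some permutation $\pi$ and all $i\ge1$. Outliers may thus be placed anywhere, and returning nothing is an error. The risk, which is that of KPR, and its \emph{exponent} are
\[
 \cR_n(\cX)=\prob(\text{the output of $\cX$ is not correct}),\qquad
 \cE(\cX)=\liminf_{n\to\infty}-\tfrac1n\log\cR_n(\cX).
\]
For a procedure $\cA$ and $J\subseteq[n]$, let $\cA(J)$ be the output of $\cA$ on $(X_j)_{j\in J}$, viewed as an unordered family of subsets of $J$. An oracle who discards the outliers before running $\cA$ has risk and exponent
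\[
 \cR_n^{\orc}(\cA)=\prob\big(\cA(I)\ne\{I_1,\dots,I_M\}\big),\qquad
 \cE^{\orc}(\cA)=\liminf_{n\to\infty}-\tfrac1n\log\cR^{\orc}_n(\cA).
\]

\section{Single linkage algorithms for outliers}\label{sec:algo}

\subsection{Single linkage and OSL}

For $r\ge0$, join two observations when their distance is at most $r$. The connected components form a partition that coarsens as $r$ grows. Classical single linkage returns the partition with exactly $M$ components, if there is one.

Let $\cX(r)$ consist of the $M$ largest components at radius $r$, and let $|\cX_M(r)|$ be the size of the smallest of them, or $0$ if there are fewer than $M$. Call $r$ a \emph{level} if $r=0$ or the partition changes at $r$. OSL returns $\cX(\widehat r_n)$, where $\widehat r_n$ is the largest level maximizing $|\cX_M(r)|$. Theorem~4.1 of KPR states that under {\bf(A1)} and {\bf(A6)},
\begin{equation}\label{eq:KPR}
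 \cR_n(\OSL)\le\inf_{r>0}\cR_n(\cX(r))+2Me^{-cn},
\end{equation}
where $c>0$ depends only on $\varepsilon$ and the weights. Their Theorem~4.3 combines this with a bound on $\cR_n(\cX(r))$ under {\bf(A1)}--{\bf(A6)}, and their rates follow.

\subsection{Limits of cutting the dendrogram}

Let $F_n$ be the event that no $\cX(r)$, $r\ge0$, is correct. Its probability is the risk of an oracle who picks the cut after seeing the labelled sample, so it is at most $\inf_r\cR_n(\cX(r))$. We first determine how far \eqref{eq:KPR} extends.

\begin{prop}\label{prop:sharp}
Let $g=2p_*-p^*-\varepsilon$ and $\Omega=\{n_0+\max_{i\ge1}n_i<2\min_{i\ge1}n_i\}$.
\begin{enumerate}
\item If {\bf(A1)} holds and $g>0$, then
\[
 \cR_n(\OSL)\le\prob(F_n)+\prob(\Omega^c)\le\prob(F_n)+M^2e^{-2ng^2/9}.
\]
\item If $g<0$, there is a sequence of models with these weights, satisfying {\bf(A1)}, along which $\inf_{r>0}\cR_n(\cX(r))\to0$ and $\cR_n(\OSL)\to1$.
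\end{enumerate}
\end{prop}

For equal weights, the admissible proportion of outliers rises from $1/(2M+1)$ to the sharp value $1/(M+1)$. The more serious limitation is the oracle itself.

\begin{prop}\label{prop:cut}
Assume {\bf(A1)}--{\bf(A5)}, $0<d<D$, $\varepsilon>0$ and $\prob_0\ge c_0\lambda$ for some $c_0>0$. There is a constant $C$ such that, for large $n$,
\[
 \prob(F_n)\ge\exp\big(-Cn^{1/(d+1)}(\log n)^{d/(d+1)}\big).
\]
\end{prop}

In such models every rule for choosing the cut has exponent zero. To do better, one has to change the dendrogram.

\subsection{FSL algorithm}

Fix radii $\rho,h>0$ and an integer $k\ge1$. FSL has four steps, which together take $O(Dn^2)$ operations.
\begin{enumerate}
\item Let $T$ be the set of $j\in[n]$ such that $\|X_j-X_l\|\le\rho$ for some $l<j$.
\item Let $K$ be the set of $j\in T$ such that $\|X_j-X_l\|\le h$ for at least $k$ indices $l\in T$, counting $l=j$.
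\item Split $K$ into $M$ groups by classical single linkage. Return nothing if this is impossible.
\item Add every other observation to the group of a nearest point of $K$.
\end{enumerate}
We allow $\rho=\infty$, which by convention means $T=[n]$. The \emph{default tuning} depends only on the size and the ambient dimension of the data:
\begin{equation}\label{eq:default}
 k=\Big\lceil\frac{n}{\sqrt{\log n}}\Big\rceil,\qquad
 \rho^D=\frac1n\,e^{-(\log n)^{3/4}},\qquad
 h^D=(\log n)^{-1/4}.
\end{equation}

\begin{rem}
Step~1 is a form of nearest neighbor clutter removal \citep{BR98}, and Step~2 is the cleaning step of \citet{W69} and \citet{BRSSW12}. The gain comes from applying them at very different scales. A point far from $S$ survives both only if $k$ outliers each fall unusually close to an earlier point.
\end{rem}

Step~1 can also be combined with an arbitrary procedure $\cA$. We borrow from \citet{SCV18} the idea of searching for a subsample on which the answer resists deletions. Call $J\subseteq[n]$ \emph{stable} if $|J\triangle T|\le2k$, if $\cA(J)$ is a partition $\{J_1,\dots,J_M\}$ of $J$, and if
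\[
 \cA(J\setminus F)=\{J_1\setminus F,\dots,J_M\setminus F\}\quad\text{whenever } |F|\le6k.
\]
As outputs are nonempty sets, each block $J_m$ then has more than $6k$ elements. Two stable sets $J,J'$ differ in at most $4k$ indices, so both of their partitions restrict to $\cA(J\cap J')$. Hence each block of $J$ meets exactly one block of $J'$, and conversely.

The \emph{lifted procedure} $\cA^\sharp$ lists the stable sets in a fixed order, and returns nothing if there are none. Let $J^0$ be the first. For each index $j$ that lies in a stable set, take the first such set $J$ and the block $J_m$ containing $j$. Put $j$ in cluster $m'$, where $J^0_{m'}$ is the block that meets $J_m$. Unlike FSL, this procedure involves an exhaustive search.

\section{Main results}\label{sec:main}

Put $q=\varepsilon\min(1,\fb n\rho^D)$. When $\rho=\infty$ we have $q=\varepsilon$ and $N(\rho)=1$, and {\bf(A2)} is not needed. Our first result is the oracle inequality.

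\begin{theorem}\label{thm:oracle}
Assume {\bf(A1)} and {\bf(A2)}. For every procedure $\cA$ and all $n,k,\rho$ with $N(\rho)\le k<n/6$,
\begin{equation}\label{eq:oracle}
 \cR_n(\cA^\sharp)\le\sum_{j=0}^{6k}\binom nj\cR^{\orc}_{n-j}(\cA)+\Big(\frac{enq}{k}\Big)^k.
\end{equation}
If $d<D$ and the tuning is \eqref{eq:default}, then for large $n$
\[
 \cR_n(\cA^\sharp)\le e^{o(n)}\max_{n-6k\le m\le n}\cR_m^{\orc}(\cA)+\exp\big(-\tfrac12n(\log n)^{1/4}\big).
\]
In particular, $\cE(\cA^\sharp)\ge\cE^{\orc}(\cA)$.
\end{theorem}

Compared with \eqref{eq:KPR}, the oracle sees no outliers, the remainder is superexponentially small, and $\varepsilon$ and the weights are unrestricted. In exchange we use {\bf(A2)} and $d<D$, as KPR do to derive their rates for fixed $\varepsilon$, and we lose a factor $e^{o(n)}$. The next theorem bounds the risk of the fast algorithm.

\begin{theorem}\label{thm:fsl}
Assume {\bf(A1)} and {\bf(A2)}. For all $n,k,\rho$ and $0<h<\delta/4$, with $s=N(\rho)+kN(h)$,
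\begin{equation}\label{eq:fsl}
 \cR_n(\FSL)\le N(h)\,\prob\Big(\operatorname{Bin}\big(n,\mu(\delta/2-2h)\big)\le s\Big)+\Big(\frac{enq}{k}\Big)^k.
\end{equation}
\end{theorem}

The first term is the cost of nearly emptying a ball of radius about $\delta/2$ in a cluster. In the bound of KPR the corresponding radius must tend to zero, in order to break chains of outliers. Here the law of the outliers enters only through the second term.

\begin{corollary}\label{cor:rates}
Assume {\bf(A1)} and take $k,h$ from \eqref{eq:default}.
\begin{enumerate}
\item If {\bf(A2)} holds, $d<D$ and $\rho$ is given by \eqref{eq:default}, then for any $\varepsilon<1$ and any weights,
\begin{equation}\label{eq:rate}
 \cR_n(\FSL)\le\big(1-\mu(\delta/2)\big)^ne^{o(n)},\qquad\text{with }\mu(\delta/2)>0.
\end{equation}
\item Let $d\le D$ and $\rho=\infty$. Let $\varepsilon$ and $\prob_0$ depend on $n$, with $\prob_0$ arbitrary. If $\varepsilon\le n^{-\beta}$ for some $\beta>0$, then \eqref{eq:rate} holds, with $\mu$ computed at $\varepsilon=0$. If $\varepsilon\le e^{-2}/\sqrt{\log n}$, then $\cR_n(\FSL)\le2\exp(-n/\sqrt{\log n})$ for large $n$.
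\end{enumerate}
\end{corollary}

The constant in \eqref{eq:rate} is optimal. Let $\cP(\varepsilon,\kappa_0,\delta_0,\fa,d_0)$ be the class of models with outlier proportion $\varepsilon$ that satisfy {\bf(A1)} with $\delta\ge\delta_0$, {\bf(A2)} with constant $\kappa_0$, and $\mu(r)\ge\fa r^{d_0}$ for $0<r\le\delta_0/2$.

\begin{theorem}\label{thm:minimax}
Let $1\le d_0<D$, $\kappa_0\ge1$, $\fa>0$ and $0<\delta_0\le1/M$. Put $\mu_0=\fa(\delta_0/2)^{d_0}$ and suppose that $(M+2)\mu_0\le1-\varepsilon$. With $\cP=\cP(\varepsilon,\kappa_0,\delta_0,\fa,d_0)$ and the tuning \eqref{eq:default},
\[
 \tfrac12\mu_0^2(1-\mu_0)^{n-2}\le\inf_{\cX}\sup_{\cP}\cR_n(\cX)\le\sup_{\cP}\cR_n(\FSL)\le(1-\mu_0)^ne^{o(n)}.
\]
\end{theorem}

The minimax exponent is therefore $-\log(1-\mu_0)$, and FSL attains it on all these classes at once. For a given $\mu_0$ it depends neither on $\varepsilon$ nor on $\kappa_0$. The condition on $\mu_0$ is mild, since $\cP$ is empty unless $M\mu_0\le1-\varepsilon$. If $(2M+2)(\mu_0+\varepsilon)<1$, the two models used for the lower bound satisfy {\bf(A1)}--{\bf(A6)}, so adding these assumptions does not change the exponent.

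The two parts of Corollary~\ref{cor:rates} use different values of $\rho$. Under the assumptions of KPR the data can make this choice. Take $k,h$ from \eqref{eq:default} and run FSL with $\rho=\infty$. Accept the result if the groups of Step~3 have more than $n/(2M)$ members each and are more than $2h$ apart. Otherwise run FSL with the default $\rho$. Call this procedure $\FSL^+$.

\begin{corollary}\label{cor:plus}
Assume {\bf(A1)}--{\bf(A6)}, with only $\varepsilon$ depending on $n$. For some $c>0$ and all large $n$:
\begin{enumerate}
\item if $d<D$ or $\varepsilon\le e^{-2}/\sqrt{\log n}$, then $\cR_n(\FSL^+)\le\exp(-cn/\sqrt{\log n})$;
\item if $\varepsilon\le n^{-\beta}$ for a fixed $\beta>0$, then $\cR_n(\FSL^+)\le e^{-cn}$.
\end{enumerate}
\end{corollary}

This covers every case of Corollaries~1 and~2 of KPR with a single procedure. They state an exponential rate only for $\varepsilon=e^{-n}$.

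\begin{rem}
For $d=D$ and fixed $\varepsilon$, {\bf(A1)}--{\bf(A6)} do not determine the clusters. The uniform law on the cube satisfies them with $M=2$, whether the outliers are taken to be the slab $\{0.48<x_1<0.49\}$ or the slab $\{0.51<x_1<0.52\}$. No procedure is consistent for both models.
\end{rem}

Two features of these results may look like defects. For fixed $\varepsilon$, $\FSL^+$ falls just short of an exponential rate. Also, the default $h$ tends to zero very slowly. The last theorem shows that a loss of each kind is unavoidable. Let $M=2$ and $D\ge2$. Let $\prob^\circ$ be the model with $\varepsilon=0.1$, $\prob_0=\lambda$, and two equally weighted uniform clusters on the segments $[0,1/3]e_1$ and $[2/3,1]e_1$. It satisfies {\bf(A1)}--{\bf(A6)} with $d=1$.

\begin{theorem}\label{thm:price}\leavevmode
\begin{enumerate}
\item If the risk of a procedure tends to zero in every model with $\varepsilon=0$ that satisfies {\bf(A1)}--{\bf(A6)}, then its exponent under $\prob^\circ$ is zero.
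\item There are $C$ and $n_0$, depending only on $D$, with the following property. If $n\ge n_0$, $0<\tau\le1/60$ and $\cR_n(\cX)\le1/4$ throughout $\cP(0.1,1,\tau,\tau,1)$, then $\cR_n(\cX)\ge\frac12n^{-Cn\tau}$ under $\prob^\circ$.
\end{enumerate}
\end{theorem}

Part~1 applies to any procedure that satisfies \eqref{eq:KPR} in all the models where KPR prove it, because a fixed cut $0<r<\delta$ is consistent when $\varepsilon=0$. An exponential rate therefore requires a different oracle inequality. By part~2, a procedure with risk at most $e^{-cn}$ under $\prob^\circ$ needs a sample size exponential in $1/\tau$ to be reliable on the class with parameter $\tau$. The parameters in \eqref{eq:fsl} let a user choose another compromise.

\section{Proofs}\label{sec:proofs}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:mu}
The function $\mu$ is positive, nondecreasing and left-continuous on $(0,\infty)$.
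\end{lemma}

\begin{proof}
Monotonicity is clear. Let $r_l\uparrow r$, and choose $x_l\in S$ with $\prob(S\cap B(x_l,r_l))\le\mu(r_l)+1/l$. By compactness we may assume that $x_l\to x\in S$. Each point of $B(x,r)$ lies in $B(x_l,r_l)$ for large $l$. By Fatou's lemma,
\[
 \mu(r)\ge\lim_l\mu(r_l)\ge\prob(S\cap B(x,r))\ge\mu(r).
\]
The third term is positive because $x$ lies in the support of some $\prob_i$, $i\ge1$.
\end{proof}

\begin{lemma}\label{lem:filter}
We always have $|I\setminus T|\le N(\rho)$ and $|I\setminus K|\le N(\rho)+kN(h)$. Under {\bf(A2)}, or if $\rho=\infty$,
\[
 \prob\big(|T\setminus I|\ge k\big)\le(enq/k)^k.
\]
\end{lemma}

\begin{proof}
Among the observations in a set of diameter at most $\rho$, all but the first belong to $T$. This gives the first bound. If a set of diameter at most $h$ contains an observation of $T\setminus K$, it contains fewer than $k$ observations of $T$. This gives the second.

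The event $\{j\in T\setminus I\}$ is determined by $X_1,\dots,X_j$. It requires $X_j$ to fall outside $S$ and, if $\rho<\infty$, in one of fewer than $n$ closed balls of radius $\rho$ centered at earlier points. Its conditional probability given $X_1,\dots,X_{j-1}$ is thus at most $q$. By successive conditioning, $k$ given indices all lie in $T\setminus I$ with probability at most $q^k$. There are at most $(en/k)^k$ choices of these indices.
\end{proof}

\begin{lemma}\label{lem:conn}
If finitely many balls $B(y_l,t)$ with $y_l\in S_i$ cover the connected set $S_i$, then the graph joining the $y_l$ at distance less than $2t$ is connected.
\end{lemma}

\begin{proof}
Otherwise the centers split into two nonempty families at distance at least $2t$. The two corresponding unions of balls are open and disjoint. Both meet $S_i$ and together they cover it, which is impossible.
\end{proof}

\begin{lemma}\label{lem:tuning}
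With the tuning \eqref{eq:default}, $N(h)=O((\log n)^{1/4})$ and $kN(h)=o(n)$, uniformly over all models. If $d<D$, then $N(\rho)\le k$ for large $n$. Under {\bf(A2)}, for $n$ larger than a number depending only on $\fb$,
\[
 (enq/k)^k\le\exp\big(-\tfrac12n(\log n)^{1/4}\big).
\]
\end{lemma}

\begin{proof}
Dividing the cube into equal cells gives $N(h)\le\lceil\sqrt D/h\rceil^D$. Since $\rho=n^{-1/D+o(1)}$, we have $N(\rho)\le n^{d/D+o(1)}$. Finally, for large $n$,
\[
 enq/k\le e\fb\sqrt{\log n}\;e^{-(\log n)^{3/4}}\le e^{-(\log n)^{3/4}/2},
\]
and $k\ge n/\sqrt{\log n}$.
\end{proof}

\subsection{Proof of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $G$ be the event that $|T\setminus I|<k$ and that
\begin{equation}\label{eq:del}
 \cA(I\setminus F)=\{I_1\setminus F,\dots,I_M\setminus F\}
\end{equation}
for every $F\subseteq[n]$ with $|F|\le6k$. For a fixed $F$, the sequence $(X_j)_{j\notin F}$ is a sample of size $n-|F|$ from $\prob$ whose inliers are $I\setminus F$. So \eqref{eq:del} fails with probability $\cR^{\orc}_{n-|F|}(\cA)$. By Lemma~\ref{lem:filter} and a union bound, $\prob(G^c)$ is at most the right side of \eqref{eq:oracle}.

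We show that $\cA^\sharp$ is correct on $G$. There $|I\triangle T|\le N(\rho)+k\le2k$, so $I$ is stable, with blocks $I_1,\dots,I_M$. Let $J^0_{\pi(i)}$ be the block of $J^0$ that meets $I_i$. Then $\pi$ is a permutation, and $I_i\cap J^0\subseteq J^0_{\pi(i)}$. Take $j\in I_i$. Let $J$ be the first stable set containing $j$, and let $J_m$ be the block of $j$. As $J_m$ meets $I_i$, we have $I_i\cap J\subseteq J_m$. The set
\[
 I\setminus(J\cap J^0)\subseteq(I\setminus T)\cup(T\setminus J)\cup(T\setminus J^0)
\]
has at most $6k$ elements, while $|I_i|>6k$. Hence $I_i\cap J\cap J^0$ is nonempty, and it lies in $J_m\cap J^0_{\pi(i)}$. So $j$ is put in cluster $\pi(i)$, which proves \eqref{eq:oracle}.

With the tuning \eqref{eq:default} we have $k=o(n)$, so $\sum_{j\le6k}\binom nj\le(en/(6k))^{6k}=e^{o(n)}$. Lemma~\ref{lem:tuning} gives the second inequality. The comparison of exponents follows because $n-6k\sim n$.
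\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fsl}]
Choose $Z\subseteq S$ with $|Z|\le N(h)$ such that every point of $S$ is within distance $h$ of $Z$. Let $H$ be the event that $|T\setminus I|<k$ and that $S\cap B(z,\delta/2-2h)$ contains more than $s$ observations for every $z\in Z$. By Lemma~\ref{lem:filter}, $\prob(H^c)$ is at most the right side of \eqref{eq:fsl}. We now argue on $H$.

If $j\in K$, one of its $k$ neighbors in $T$ is an inlier, so $\operatorname{dist}(X_j,S)\le h$. The sets
\[
 K_i=\{j\in K:\operatorname{dist}(X_j,S_i)\le h\},\qquad 1\le i\le M,
\]
therefore cover $K$. Points of different $K_i$ are at least $\delta-2h$ apart.

Since $|I\setminus K|\le s$, each set $S\cap B(z,\delta/2-2h)$ contains an observation of $K$. Thus every $x\in S_i$ is at distance less than $\delta/2-h$ from an inlier in $K$. That inlier belongs to $S_i$, by {\bf(A1)}. In other words,
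\begin{equation}\label{eq:cover}
 S_i\subseteq\bigcup_{j\in K\cap I_i}B(X_j,\delta/2-h).
\end{equation}
By Lemma~\ref{lem:conn}, the nonempty set $K\cap I_i$ is connected by edges shorter than $\delta-2h$. By \eqref{eq:cover}, every other point of $K_i$ is at distance less than $\delta/2<\delta-2h$ from it. For $r$ just below $\delta-2h$, the components of $K$ are thus $K_1,\dots,K_M$, and Step~3 returns them.

Finally, an observation in $S_i$ is at distance less than $\delta/2-h$ from $K_i$ and at least $\delta-h$ from every other group. So Step~4 places it correctly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Take a model in $\cP$, a radius $r\le2\delta_0$, and a maximal subset of $S$ with mutual distances at least $r/2$. The balls of radius $r/4$ around its points are disjoint, and those of radius $r/2$ cover $S$. Hence $N(r)\le\fa^{-1}(4/r)^{d_0}$. With Lemma~\ref{lem:tuning}, this gives $s=o(n)$ uniformly over $\cP$. A union bound over the positions of $n-s$ failures gives, for $s\le n$,
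\begin{equation}\label{eq:bin}
 \prob\big(\operatorname{Bin}(n,p)\le s\big)\le\binom ns(1-p)^{n-s}.
\end{equation}
Here $\binom ns=e^{o(n)}$, and $\mu(\delta/2-2h)\ge\fa(\delta_0/2-2h)^{d_0}\to\mu_0$. The bound follows from Theorem~\ref{thm:fsl} and Lemma~\ref{lem:tuning}.

\emph{Lower bound.} We use Le Cam's two-point method, as \citet{BRSSW12} do for homology. Let $z_m=m\delta_0e_1$ for $0\le m\le M$, and put $w=(1-\varepsilon-2\mu_0)/M\ge\mu_0$. Let $\nu$ be the sum of $\varepsilon\lambda$, an atom of mass $\mu_0$ at $z_1$, and an atom of mass $w$ at each other $z_m$. Its total mass is $1-\mu_0$. Define $\Q$ by spreading the remaining mass $\mu_0$ uniformly on $[z_0,z_1]$, and $\Q'$ by spreading it on $[z_1,z_2]$. Each model has $M$ supports, one segment and $M-1$ points, with separation $\delta_0$.

Let $x\in S$ and $r\le\delta_0/2$. If $B(x,r)$ contains an atom, then $S\cap B(x,r)$ has mass at least $\mu_0\ge\fa r^{d_0}$. Otherwise it is a piece of the segment of length $2r$, and its mass is
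\[
 \mu_0\,(2r/\delta_0)\ge\mu_0(2r/\delta_0)^{d_0}=\fa r^{d_0}.
\]
So both models lie in $\cP$.

When $X_1=z_0$ and $X_2=z_1$, the indices $1$ and $2$ must be put together under $\Q$ and apart under $\Q'$. Every procedure is then wrong for one of the two models. Both $\Q^{\otimes n}$ and $\Q'^{\otimes n}$ dominate $\nu^{\otimes n}$, so the two risks add up to at least
\[
 \nu^{\otimes n}(x_1=z_0,\,x_2=z_1)=w\mu_0(1-\mu_0)^{n-2}\ge\mu_0^2(1-\mu_0)^{n-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Under $\prob^\circ$ the segments carry mass $1.35$ per unit length. For $0<\tau\le1/60$, let $L=[0,0.3]e_1$ and $L'=[0.3+\tau,1/3]e_1$. Each has mass at least $0.02$. Let $A$ be the event that the procedure puts an observation from $L$ and an observation from $L'$ in different clusters. Under $\prob^\circ$ this is an error.

\emph{Part 1.} Let $\Q$ be $\prob^\circ$ conditioned on $x_1\notin(0.3,0.3+\tau)$, an event of probability $1-1.45\tau$. Regard $\Q$ as a model with $\varepsilon=0$ whose supports are the two remaining boxes. Its weights are proportional to $0.435$ and $0.565-1.45\tau$, and it dominates $0.1\lambda$ on the boxes. So it satisfies {\bf(A1)}--{\bf(A6)}, and the hypothesis gives $\Q^{\otimes n}(A)\to1$. Now
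\[
 (\prob^\circ)^{\otimes n}(A)\ge(1-1.45\tau)^n\,\Q^{\otimes n}(A).
\]
The exponent is thus at most $-\log(1-1.45\tau)$, and we let $\tau\to0$.

\emph{Part 2.} Divide $[1/3,2/3]$ into $n^3$ equal closed intervals and put $v=1/(3n^3\sqrt D)$. Let $f:[1/3,2/3]\to[0,v]^{D-1}$ be affine on each interval and vanish at $1/3$ and $2/3$. Let its values at the other endpoints be independent and uniform on $[0,v]^{D-1}$. Then $f$ is $1$-Lipschitz. Define $\Q_f$ from $\prob^\circ$ by removing the mass $m=1.35\tau$ carried by $(0.3,0.3+\tau)e_1$, and adding $m$ times the law of $(U,f(U))$, where $U$ is uniform on $[1/3,2/3]$.

The supports of $\Q_f$ are $L$ and the graph of a $1$-Lipschitz function over $[0.3+\tau,1]$, which contains $L'$. They are $\tau$ apart. Each carries mass at least $3m$ per unit length of the first coordinate, so $\mu(r)\ge3mr/\sqrt2\ge\tau r$ for $r\le\tau/2$. Hence $\Q_f\in\cP(0.1,1,\tau,\tau,1)$ for every $f$.

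Draw $f$, and then a sample from $\Q_f$. Write $\mathbf P$ for the joint law. Let $V$ be the set of indices drawn from the added component, and let $U_j$, $j\in V$, be their first coordinates. These variables, and the observations outside $V$, are independent of $f$. Let $W$ be the event that $|V|\le8mn$ and that the $U_j$ lie in pairwise disjoint intervals of the subdivision, other than the first and the last. By Markov's inequality and a union bound, $\mathbf P(W^c)\le1/8+5/n$. The output is correct with probability at least $3/4$, and both $L$ and $L'$ are sampled with probability at least $1-2(0.98)^n$. So $\mathbf P(A\cap W)\ge1/2$ for $n\ge n_0$.

On $W$, given $V$ and the $U_j$, the vectors $f(U_j)$ are independent. Each is a convex combination of two independent uniform vectors, one of which has weight at least $1/2$. Its density is therefore at most $\Lambda=(2/v)^{D-1}$. For a fixed $b\subseteq[n]$, the law of the sample restricted to $W\cap\{V=b\}$ is thus at most
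\[
 \bigotimes_{j\in b}(3m\Lambda\lambda)\otimes\bigotimes_{j\notin b}\prob^\circ\le\Lambda^{|b|}(\prob^\circ)^{\otimes n},
\]
where we used $3m\lambda\le0.1\lambda\le\prob^\circ$. At most $(n+1)^{8mn}$ sets $b$ have $|b|\le8mn$. Summing over them,
\[
 \tfrac12\le\big((n+1)\Lambda\big)^{8mn}(\prob^\circ)^{\otimes n}(A)\le n^{Cn\tau}(\prob^\circ)^{\otimes n}(A).\qedhere
\]
\end{proof}

\subsection{Proof of Corollaries and Propositions}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
In both parts $s=o(n)$, by Lemma~\ref{lem:tuning}. By Lemma~\ref{lem:mu}, $\mu(\delta/2-2h)\to\mu(\delta/2)\in(0,1/M]$ for a fixed model. Moreover, $\mu$ depends on $(\varepsilon,\prob_0)$ only through the factor $1-\varepsilon$. By \eqref{eq:bin}, the first term of \eqref{eq:fsl} is then bounded by the right side of \eqref{eq:rate}.

In part~1, Lemma~\ref{lem:tuning} bounds the second term. In part~2 that term is at most $(e\varepsilon\sqrt{\log n})^k$. If $\varepsilon\le n^{-\beta}$, this is at most $\exp(-\beta n\sqrt{\log n}/2)$ for large $n$. If $\varepsilon\le e^{-2}/\sqrt{\log n}$, it is at most $e^{-k}$.
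\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plus}]
Suppose first that $\varepsilon\le e^{-2}/\sqrt{\log n}$. Consider the event $H$ from the proof of Theorem~\ref{thm:fsl}, with $\rho=\infty$. On $H$ the first run is correct. Its groups have sizes at least $n_i-s$ and, for large $n$, are at least $\delta-2h>2h$ apart. Since $p_i\to\gamma_i>1/(2M-1)$ and $s=o(n)$, Hoeffding's inequality shows that all the $n_i-s$ exceed $n/(2M)$, except with exponentially small probability. The first run is then accepted. The bounds on $\prob(H^c)$ in the previous proof give part~2 and this case of part~1.

Suppose now that $d<D$. Choose $Z\subseteq S$ with $|Z|\le N(h/2)$ such that every point of $S$ is within $h/2$ of $Z$. Let $H'$ be the event that $n_0\le n/(2M)$ and that each $S\cap B(z,h/2)$, $z\in Z$, contains at least $k$ observations. We have $\varepsilon<1/(2M+1)$ and, for large $n$, $\mu(h/2)\ge c_1(\log n)^{-1/4}\ge2k/n$. The inequalities of Hoeffding and Chernoff show that $H'$ fails with probability at most $\exp(-c_2n(\log n)^{-1/4})$.

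On $H'$, once $h<\delta$, every $x\in S_i$ has $k$ observations of $S_i$ at distance less than $h$. So $I\subseteq K$ in the first run, and by Lemma~\ref{lem:conn} each $I_i$ is connected by edges shorter than $2h$. If this run is accepted, each $I_i$ lies within one group. Each of the $M$ groups has more than $n_0$ members and so contains an inlier. The output is therefore correct. If the run is rejected, an error requires the default FSL to fail. By the previous proof, this has exponentially small probability, uniformly over $\varepsilon<1/(2M+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{Part 1.} We tighten the argument of Lemma~5 of KPR. Let $n_*=\min_{i\ge1}n_i$. On $\Omega$ we have $n_0<n_*$. Suppose that $\Omega$ holds and that $\cX(r)$ is correct for some level $r$. Then $|\cX_M(\widehat r_n)|\ge|\cX_M(r)|\ge n_*$. Also, each component at radius $r$ has at most $n_0+\max_{i\ge1}n_i<2n_*$ members.

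If $\widehat r_n<r$, the $M$ clusters of $\cX(\widehat r_n)$ must therefore lie in distinct components at radius $r$. Then $r$ is also a maximizer, which contradicts the choice of $\widehat r_n$. So $\widehat r_n\ge r$. Each cluster of $\cX(\widehat r_n)$ has more than $n_0$ members, so it contains an inlier and hence a whole $I_i$. There are $M$ such clusters and they are disjoint, so OSL is correct.

For $i,i'\ge1$, the quantity $n_0+n_i-2n_{i'}$ is a sum of $n$ independent variables in $[-2,1]$, each with mean at most $-g$. Hoeffding's inequality and a union bound control $\prob(\Omega^c)$.

\emph{Part 2.} Say $p_1=p^*$. We work on the first axis, with $u=1/(3M+1)$. Let $\prob_0$ be uniform on $\{0,4u\}$. Let $\prob_1$ be uniform on $\{u,3u\}$ with probability $1-n^{-2}$, and uniform on $[u,3u]$ otherwise. For $i\ge2$, let $\prob_i$ be the point mass at $(3i+1)u$.

With probability tending to one, the observed points are exactly the atoms and $n_2,\dots,n_M$ are distinct. Then $\cX(2u)$ is correct, and for every $r\ge2u$,
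\[
 |\cX_M(r)|\le\min_{i\ge2}n_i=n(p_*+o_\prob(1)).
\]
At radius $u$ the components are $I_2,\dots,I_M$ and two sets of size $n((p^*+\varepsilon)/2+o_\prob(1))$. As $g<0$, with probability tending to one $M$ of them are strictly larger than $\min_{i\ge2}n_i$. Then $\widehat r_n<2u$, and OSL splits $I_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Below, $c$ and $C$ are positive constants that depend only on the model. Say $s_1=d$, and let $y\in S_1$ and $y'\in S_2$ realize $\operatorname{dist}(S_1,S_2)$. The segment $[y,y']$ meets $S_1$ only at $y$. As $d>0$, we can fix $x\in S_1$ and $t>0$ such that $B(x,2t)$ misses this segment.

Put $r=(\log n/n)^{1/(d+1)}$, with $n$ large. By {\bf(A4)}, a maximal $6r$-separated subset of $S_1\cap B(x,t)$ has at least $cr^{-d}$ points. The balls of radius $3r$ around them are disjoint, so one of them, $B(x_0,3r)$, has probability at most $Cr^d$. Take points $y=y_1,\dots,y_m=y'$ along the segment, with gaps at most $r/2$ and $m\le C/r<n$. Consider the event on which:
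\begin{itemize}
\item $X_j\in B(y_j,r/4)$ for $j\le m$, with $X_1\in S_1$ and $X_m\in S_2$;
\item $X_{m+1}\in S_1\cap B(x_0,r)$;
\item $X_j\notin B(x_0,3r)$ for $j>m+1$.
\end{itemize}
At radii at least $r$, the points $X_1$ and $X_m$ are in the same component. At smaller radii $X_{m+1}$ is isolated, and so it is separated from $X_1$. The event is thus contained in $F_n$.

By {\bf(A3)}, {\bf(A4)} and $\prob\ge\varepsilon c_0\lambda$, the condition on each of the first $m+1$ points has probability at least $cr^D$. Therefore
\[
 \prob(F_n)\ge(cr^D)^{m+1}(1-Cr^d)^n\ge\exp\big(-C(r^{-1}\log n+nr^d)\big).
\]
Both $r^{-1}\log n$ and $nr^d$ equal $n^{1/(d+1)}(\log n)^{d/(d+1)}$.
\end{proof}

\end{document}
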